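\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{enumitem}

\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\expit}{\mathrm{expit}}
\newcommand{\logit}{\mathrm{logit}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\begin{document}

\begin{center}
{\Large Optimal tests of exposure effects under subject-specific\\[.5ex] confounding and informative follow-up}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Comparisons within subjects remove all time-invariant confounders, measured or not, at the price of a high-dimensional nuisance parameter. We study such comparisons when the length of follow-up depends in an unknown way on those confounders and on past data. There are $n$ independent subjects, each followed for at most $T$ occasions and on average for at least a fixed fraction of them. For a binary exposure and a bounded outcome with non-degenerate variances, and a categorical time-varying confounder, we give a test that is uniformly valid if either the exposure model or the outcome model is correct. It requires the number $p$ of subject-by-confounder strata to be $o(N^{2/3})$, where $N=nT$. When both models are correct, it is locally equivalent to the test that knows the nuisance parameters. The exponent is sharp: the smallest detectable effect has order $N^{-1/2}+(p/N)^{3/2}$. We then consider smooth parametric models for observations that are i.i.d.\ within subjects, assuming bounded log-likelihood derivatives, identifiability and rank conditions. Here the efficiency bound is a staircase. When $T^j\ll n\ll T^{j+1}$, it is the information left in the score of one observation after projection off the nuisance derivatives of orders up to $j$. An explicit test attains the bound when this information is positive. No uniformly valid test exceeds it, even if subjects in fact leave completely at random with a hazard of order $1/T$.
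\end{abstract}

\section{Introduction}\label{intro}

Tests of an exposure effect must often adjust for a very large number of confounders. \citet{dukes} proposed tests based on the product of an exposure residual and an outcome residual. These remain uniformly valid when one of the two working models is wrong, provided that the number of non-zero coefficients is small compared with the square root of the sample size; see also \citet{shah}. They applied their test in intensive care by adding up the score over the days of each patient's stay, and they pointed to high-dimensional longitudinal data as a direction for further work.

When the outcome is also recorded repeatedly, such data offer a way to avoid sparsity assumptions on the baseline confounders, and even the need to measure them. One gives each subject his or her own nuisance parameters. The difficulty is that the number of observations on a subject is rarely fixed by design. A patient leaves intensive care because of underlying frailty, and because of what has happened so far. The same issue arises in self-controlled studies, in panel surveys with attrition, and when studies that were stopped early are combined. We ask how many nuisance parameters a valid test can then accommodate, and how much power it must give up.

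For fixed follow-up this is the incidental parameter problem of \citet{neyman}, and it is well understood. The test of \citet{mantel} allows any number of strata. In general models with $n$ subjects and $T$ occasions, likelihood inference requires $n=o(T)$, and bias corrections relax this to $n=o(T^3)$ without loss of efficiency \citep{li,sartori,hahn}. Corrections of higher order go further \citep{bjw}.

Much less is known when follow-up is informative. One approach is to model the mechanism \citep{wu,farrington}. For a fixed number of occasions, unrestricted feedback from outcomes to later covariates can destroy identification \citep{chamberlain,bdg}. For linear regression with many controls, \citet{mikusheva} remove the bias due to linear feedback of bounded duration, and \citet{lin} obtain inference when most covariates are not adaptive. To our knowledge, neither the optimal rate nor the efficiency bound has been found for an unrestricted follow-up mechanism.

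In this work we find both, in the following settings. First, we give a doubly robust test for a binary exposure and a bounded outcome. It allows a categorical time-varying confounder that may be affected by earlier exposure. With $p$ strata and of order $N$ observations, the usual score test can fail once $p$ is of order $N^{1/2}$. Ours is valid for $p=o(N^{2/3})$, and no valid test can match the oracle test beyond this range. Second, we treat smooth parametric models with bounded log-likelihood derivatives and observations that are i.i.d.\ within subjects. Under rank conditions, we obtain the exact asymptotic power envelope in each range $T^j\ll n\ll T^{j+1}$ in which the relevant information is positive. The classical efficiency bound is attainable for $n=o(T^2)$. After that, one more order of nuisance derivatives must be projected out each time $n$ passes a power of $T$. If the derivatives of orders up to $r$ span the model, then effects below a multiple of $T^{-(r+1)/2}$ are not identified at all.

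Section \ref{motivation} describes the data and shows why the usual test fails. Section \ref{drtest} presents the doubly robust test, and Section \ref{general} the general theory. The tests are analysed in Appendix \ref{appA}, and the lower bounds are proved in Appendix \ref{appB}.

\section{Motivation}\label{motivation}

We observe $n$ independent subjects on occasions $t=1,\dots,\tau_i$, where $\tau_i\le T$, and we write $N=nT$. On occasion $t$ we record a confounder $L_{it}\in\{1,\dots,K\}$, an exposure $A_{it}\in\{0,1\}$ and an outcome $Y_{it}\in[0,1]$. Time-invariant characteristics are treated as fixed, so different subjects may have entirely different laws.

Let $(\F_{it})_{t\ge0}$ be a filtration for subject $i$ such that $(A_{it},Y_{it})$ is $\F_{it}$-measurable and $L_{it}$ is $\F_{i,t-1}$-measurable. It may contain unrecorded variables. We assume that $\tau_i$ is a stopping time. Thus the end of follow-up may depend in any way on the subject's characteristics and past, but it may not anticipate future observations. On the event $\{t\le\tau_i\}$, define
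\[
\pi_{it}=E(A_{it}|\F_{i,t-1}),\qquad m_{it}=E(Y_{it}|\F_{i,t-1}),\qquad \psi_{it}=\cov(A_{it},Y_{it}|\F_{i,t-1}).
\]
The null hypothesis is
\[
H_0:\quad \psi_{it}=0\quad\text{for all $i$ and all $t\le\tau_i$}.
\]
It holds if $Y_{it}$ and $A_{it}$ are conditionally independent. When $\F_{i,t-1}$ suffices to adjust for confounding, it says that the current exposure has no effect on the conditional mean of the current outcome. The two working models are
\[
\A:\ \pi_{it}=\pi_i(L_{it}),\qquad\qquad \B:\ m_{it}=m_i(L_{it}),
\]
for unknown non-random functions $\pi_i$ and $m_i$. Each has $p=nK$ parameters. Neither restricts the evolution of $L_{it}$, which could for instance include the previous exposure.

\begin{assumption}\label{basic}
For a fixed constant $0<\kappa\le1/30$:
\begin{enumerate}[label=(\roman*)]
\item $\sum_{i=1}^nE(\tau_i)\ge\kappa N$;
\item $\var(A_{it}|\F_{i,t-1})\ge\kappa$ and $\var(Y_{it}|\F_{i,t-1})\ge\kappa$ on $\{t\le\tau_i\}$.
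\end{enumerate}
\end{assumption}

Consider the doubly robust score $(A-\pi)(Y-m)$ of \citet{rmn} and \citet{dukes}. Substituting stratum means for $\pi$ and $m$ gives the numerator of the Mantel--Haenszel statistic. To see what can go wrong, take $K=1$ and $T$ even, and let all exposures and outcomes be independent fair coin flips. For one subject,
\[
\sum_{t\le\tau}(A_t-\bar A_\tau)(Y_t-\bar Y_\tau)=\sum_{t\le\tau}(A_t-\pi)(Y_t-m)-D_\tau,
\]
where $D_t=t(\bar A_t-\pi)(\bar Y_t-m)$. The first term on the right has mean zero by optional stopping. Suppose that the subject leaves at $T/2$ if $D_{T/2}<0$, and at $T$ otherwise. Since $E(D_T|\F_{T/2})=D_{T/2}/2$, we get $-E(D_\tau)=E|D_{T/2}|/4$, which tends to a positive constant. The standardized statistic therefore has a bias of order $(n/T)^{1/2}=p/N^{1/2}$. So informative follow-up brings back the square-root restriction on the number of parameters, although no variables have been selected.

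\section{A doubly robust test of the causal null hypothesis}\label{drtest}

\subsection{Proposal}

We centre one factor of the score by a long average and the other by a short moving average. Fix integers $1\le k\le b$. For a stratum $(i,l)$, let $(A_{[u]},Y_{[u]})$, $u=1,\dots,\nu$, be the observations of subject $i$ with $L_{it}=l$, in time order. Put
\[
\hat\pi=\frac1b\sum_{u=1}^bA_{[u]},\qquad \tilde m_u=\frac1k\sum_{v=1}^kY_{[u-v]},\qquad
U^{\A}_{il}=\sum_{u=b+1}^{\nu}(A_{[u]}-\hat\pi)(Y_{[u]}-\tilde m_u),
\]
with $U^\A_{il}=0$ if $\nu\le b$. Let $U_i^\A=\sum_lU^\A_{il}$ and
\begin{equation}\label{Z}
Z^\A=\frac{\sum_{i=1}^nU^\A_i}{\{\sum_{i=1}^n(U_i^\A)^2\}^{1/2}},
\end{equation}
where $0/0=0$. Define $U_i^\B$ and $Z^\B$ by exchanging the roles of exposure and outcome. We reject $H_0$ when $\min(Z^\A,Z^\B)>z_\alpha$, the upper $\alpha$ quantile of the standard normal distribution function $\Phi$. We discuss one-sided tests throughout.

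The moving average is a noisy estimate of $m$, but its residuals telescope. Their sum is at most $k$ in absolute value, whatever the outcomes are and whenever follow-up ends. The error in $\hat\pi$ therefore contributes only $O(k/\sqrt b)$ per stratum, in place of the constant found above. For $k=1$ this resembles the use of first differences as instruments for an equation in levels \citep{arellano}. Requiring both statistics to be significant is the intersection--union principle \citep{berger}.

\subsection{Asymptotic properties}

We allow $T$, $K$ and the law of the data to change with $n$. All laws in this section obey Assumption \ref{basic}. Let $Z^\circ$ be the oracle statistic, obtained from (\ref{Z}) with $U_i^\circ=\sum_{t\le\tau_i}(A_{it}-\pi_{it})(Y_{it}-m_{it})$.

\begin{theorem}\label{thm1}
Suppose that $n\to\infty$ and $p=o(N^{2/3})$. Put $\varepsilon=(p^3/N^2)^{1/4}$, $b=\lceil\varepsilon T/K\rceil$ and $k=\lceil1/\varepsilon\rceil$.
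\begin{enumerate}[label=(\alph*)]
\item Under $H_0$, the law of $Z^\A$ converges to $N(0,1)$ uniformly over model $\A$, and that of $Z^\B$ does so uniformly over model $\B$. Hence the test has asymptotic size at most $\alpha$, uniformly over $\A\cup\B$.
\item Along any sequence of laws in $\A\cap\B$ for which all $|\psi_{it}|$ are bounded by a fixed multiple of $N^{-1/2}$, both $Z^\A$ and $Z^\B$ equal $Z^\circ+o_P(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
No condition is placed on the limit of the misspecified model. Under $\A$, for example, the outcomes may drift, be serially dependent, and respond to earlier exposures. For $K=1$ the condition $p=o(N^{2/3})$ reads $n=o(T^2)$.
\end{remark}

The next result identifies the smallest effect that can be detected, on either side of this threshold.

\begin{theorem}\label{thm2}
Let $0<\alpha<1/3$ and $\rho=N^{-1/2}+(p/N)^{3/2}$. There are constants $c,C>0$, depending only on $\alpha$ and $\kappa$, such that the following hold when $n\ge C$ and $T/K\ge C$.
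\begin{enumerate}[label=(\alph*)]
\item Some test has size at most $\alpha$ over $\A\cup\B$ and power at least $1-\alpha$ at every law in $\A\cap\B$ for which all $\psi_{it}\ge C\rho$.
\item Let $0<\psi\le c\rho$. Every test of size at most $\alpha$ over $\A\cap\B$ has power at most $2\alpha$ at some law in $\A\cap\B$ with a binary outcome and $\psi_{it}\equiv\psi$. If $\psi\le c(p/N)^{3/2}$, there is such a law at which its power does not exceed its size.
\end{enumerate}
\end{theorem}

\begin{remark}
The lower bound uses a constant effect, and both working models are correct in it. So protection against misspecification costs nothing in the rate. It also shows that the condition of Theorem \ref{thm1} is necessary, as long as $T/K\ge C$. If $p^3/N^2$ stays away from zero, then every test has trivial worst-case power against some effects of order $N^{-1/2}$, whereas the oracle test does not.
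\end{remark}

\section{Optimal tests in general models}\label{general}

\subsection{Proposal}

Now let $X_{it}$ denote everything that is recorded on occasion $t$. Suppose that, given $\F_{i,t-1}$, it has density $f(x;\psi,\theta_i)$. The scalar $\psi$ is common to all subjects, and $\theta_i\in\Theta\subset\mathbb R^d$ is specific to subject $i$. The model $f$ does not change with $n$. We test $\psi=0$; other values are handled by recentring. Let $\Q_\psi$ be the class of all such laws that obey Assumption \ref{basic}(i), with arbitrary $\theta_i\in\Theta$ and arbitrary stopping times $\tau_i\le T$.

Write $f_\theta=f(\cdot;0,\theta)$, and let $S_0(x;\theta)$ be the score for $\psi$ at $\psi=0$. With $\partial^\beta$ denoting a partial derivative in $\theta$ with multi-index $\beta$, put
\[
\mathcal V_j(\theta)=\mathrm{span}\{\partial^\beta f_\theta/f_\theta:\ 1\le|\beta|\le j\}.
\]
Let $S_j$ be the residual of $S_0$ after projection on $\mathcal V_j(\theta)$ in $L_2(f_\theta)$:
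\begin{equation}\label{Sj}
S_j(x;\theta)=S_0(x;\theta)-\sum_{1\le|\beta|\le j}\gamma_\beta(\theta)\frac{\partial^\beta f_\theta(x)}{f_\theta(x)},\qquad I_j(\theta)=\int S_j^2f_\theta .
\end{equation}
Then $I_1$ is the usual efficient information, and $I_1\ge I_2\ge\cdots$.

\begin{assumption}\label{smooth}
The set $\Theta$ is a compact rectangle with non-empty interior. On a neighbourhood of $\{0\}\times\Theta$:
\begin{enumerate}[label=(\roman*)]
\item $\log f(x;\psi,\theta)$ is infinitely differentiable in $(\psi,\theta)$, and each derivative of positive order is bounded uniformly in $(x,\psi,\theta)$;
\item distinct values of $\theta$ give distinct laws $f_\theta$, and the information matrix $J(\theta)$ of $f_\theta$ is non-singular;
\item for the order $j$ under consideration, the dimension of $\mathcal V_j(\theta)$ is constant.
\end{enumerate}
\end{assumption}

We choose the coefficients $\gamma_\beta$ using the Moore--Penrose inverse of the Gram matrix. By (iii) they are smooth, so $S_j$ and all its derivatives in $\theta$ are bounded.

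Let $\hat\theta_i$ maximize $\sum_{t\le b}\log f_\theta(X_{it})$ over $\Theta$, and let $\phi(x;\theta)=J(\theta)^{-1}\nabla\log f_\theta(x)$, where $\nabla$ is the gradient in $\theta$. Define
\begin{equation}\label{Uj}
U_i=\sum_{t=b+1}^{\tau_i}\Big\{S_j(X_{it};\hat\theta_i)+\frac{1}{j+1}\nabla S_j(X_{it};\hat\theta_i)^\top\tilde\Delta_{it}\Big\},\qquad
\tilde\Delta_{it}=\frac1k\sum_{v=1}^k\phi(X_{i,t-v};\hat\theta_i).
\end{equation}
Let $Z_j$ be the statistic (\ref{Z}) computed from these $U_i$. We reject when $Z_j>z_\alpha$.

The bias of the first term in (\ref{Uj}) is, to leading order, a homogeneous polynomial of degree $j+1$ in $\theta_i-\hat\theta_i$. The second term removes it by Euler's identity. Because $\tilde\Delta_{it}$ looks back only $k$ occasions, the end of follow-up disturbs only $k$ terms of this correction.

Projections of the form (\ref{Sj}) go back to \citet{small} and \citet{waterman}; see also \citet{mackey}. Estimating a bias by products over distinct observations is the idea behind higher-order influence functions \citep{hoif}. With fixed follow-up one projects the score of a subject's whole record, and this loses no information in the limit. In (\ref{Sj}) the projection is for a single observation, and it generally does lose information. We will show that the loss cannot be avoided.

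\subsubsection{Example 1: binary exposure and binary outcome}\label{ex1}

Let $X=(A,Y)$, $\theta=(\pi,m)\in[1/4,3/4]^2$ and
\[
f(a,y;\psi,\theta)=\pi^a(1-\pi)^{1-a}m^y(1-m)^{1-y}+(-1)^{a+y}\psi ,
\]
so that $\psi=\cov(A,Y)$. Then $S_1$ is proportional to the doubly robust score, and $I_1=\{\pi(1-\pi)m(1-m)\}^{-1}$. Since $\partial f/\partial\psi=\partial^2f/\partial\pi\partial m$, we have $I_2=0$. The derivatives of $f_\theta$ of orders one and two span all functions on $\{0,1\}^2$ that sum to zero.

\subsubsection{Example 2: a randomized dose}\label{ex2}

Let $A$ take $r\ge2$ values with known positive probabilities, and let
\[
P(Y=1|A)=\expit\{\theta+(\psi_0+\psi)A\}.
\]
Put $\mu_A=\expit(\theta+\psi_0A)$. The $l$th derivative of $\mu_A$ in $\theta$ is $\mu_A(1-\mu_A)$ times a polynomial in $\mu_A$ of exact degree $l-1$. Hence
\[
I_j(\theta)=\min_{\deg q<j}E[\mu_A(1-\mu_A)\{A-q(\mu_A)\}^2].
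\]
If $\psi_0=0$, all the $I_j$ are equal. If $\psi_0\ne0$ and all $\mu_A<1/2$, then
\[
I_1>I_2>\dots>I_{r-1}>I_r=0 .
\]
To see this, write $A=g(\mu_A)$ with $g=(\logit-\theta)/\psi_0$. For $1\le l<r$, let $q_l$ be the monic orthogonal polynomial of degree $l$ for the weights above. Subtracting from $g$ its interpolant at the zeros of $q_l$ leaves $q_l$ times an $l$th divided difference of $g$. This difference has constant sign, because no derivative of the logit vanishes on $(0,1/2)$. So $g$ is not orthogonal to $q_l$, and $I_l>I_{l+1}$.

\subsection{Asymptotic properties}

\begin{theorem}\label{thm3}
Let $j\ge1$, let Assumption \ref{smooth} hold, and let $I_j>0$ on $\Theta$. Suppose that $n\to\infty$ and $n=o(T^{j+1})$. Put $\varepsilon=(n/T^{j+1})^{1/(2j+4)}$, $b=\lceil\varepsilon T\rceil$ and $k=\lceil1/\varepsilon\rceil$. Then along every sequence of laws in $\Q_\psi$ with $\psi=O(N^{-1/2})$,
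\[
Z_j-\psi\sigma_n\overset{d}{\to}N(0,1),\qquad\text{where }\ \sigma_n^2=\sum_{i=1}^nI_j(\theta_i)E(\tau_i).
\]
In particular, the test has asymptotic size $\alpha$, uniformly over $\Q_0$.
\end{theorem}

We evaluate power at alternatives in which follow-up is not informative at all. Let $G$ be a fixed distribution on $\Theta$ with a density that is positive and infinitely differentiable on the interior. Under the alternative $Q_h$, the $\theta_i$ are drawn independently from $G$. The $\tau_i$ are i.i.d.\ on $\{1,\dots,T\}$, are independent of the $\theta_i$ and $X_{it}$, and satisfy
\[
\bar T=E(\tau_i)\ge2\kappa T,\qquad P(\tau_i=t)\ge(\kappa/T)P(\tau_i\ge t)\quad(1\le t\le T).
\]
The uniform distribution is an example. The effect is $\psi=h/(n\bar T)^{1/2}$, for fixed $h>0$. Write $\bar I_j=\int I_j\,dG$.

\begin{theorem}\label{thm4}
Let $j\ge1$, let Assumption \ref{smooth} hold, and let $n\to\infty$. Let $\varphi_n$ be any tests with $\limsup_n\sup_{P\in\Q_0}E_P(\varphi_n)\le\alpha$.
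\begin{enumerate}[label=(\alph*)]
\item If $n/T^j\to\infty$, or if $j=1$, then for every $h>0$,
\begin{equation}\label{envelope}
\limsup_{n\to\infty}E_{Q_h}(\varphi_n)\le\Phi\big(h\bar I_j^{1/2}-z_\alpha\big).
\end{equation}
\item If $n/T^j$ is only bounded away from zero, then for every $\eta>0$ and all sufficiently small $h$, (\ref{envelope}) holds with $\bar I_j+\eta$ in place of $\bar I_j$.
\end{enumerate}
\end{theorem}

Under $Q_h$ we have $\psi\sigma_n\to h\bar I_j^{1/2}$ in probability. Applying Theorem \ref{thm3} conditionally on the $\theta_i$ gives the following.

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{thm3}, suppose that $j=1$ or $n/T^j\to\infty$. Then the right-hand side of (\ref{envelope}) is the asymptotic power envelope for uniformly valid tests, and the test based on $Z_j$ attains it for every $h>0$.
\end{corollary}

\begin{remark}
Protection against informative follow-up is thus free when $n=o(T^2)$. If $\bar I_2<\bar I_1$, part (b) shows that it is free only then. Between $T^j$ and $T^{j+1}$ it inflates the asymptotic variance by the factor $\bar I_1/\bar I_j$. In Example 2 with $\psi_0\neq0$ and all $\mu_A<1/2$, the envelope drops strictly at each of $T^2,\dots,T^r$, although the exposure is randomized. In Example 1 it drops to $\alpha$ at $T^2$.
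\end{remark}

Our last result describes what remains once the information has been used up.

\begin{theorem}\label{thm5}
Let $r\ge2$, let Assumption \ref{smooth} hold with $j=r-1$, and let $0<\alpha<1/3$. Put $\rho=N^{-1/2}+T^{-(r+1)/2}$. There are constants $c,C>0$, depending only on the model, $\alpha$ and $\kappa$, such that the following hold when $n,T\ge C$.
\begin{enumerate}[label=(\alph*)]
\item If $I_{r-1}>0$ on $\Theta$, some test has size at most $\alpha$ over $\Q_0$ and power at least $1-\alpha$ throughout $\Q_\psi$, for all $C\rho\le\psi\le c$.
\item Suppose that, for some interior point $\theta_0$, the span of $\{\partial^\beta f_{\theta_0}:1\le|\beta|\le r\}$ contains $f(\cdot;\psi,\theta)-f_{\theta_0}$ for all $(\psi,\theta)$ near $(0,\theta_0)$. If $|\psi|\le cT^{-(r+1)/2}$, then a mixture of laws in $\Q_0$ and a mixture of laws in $\Q_\psi$ give exactly the same distribution to the observed data. If $|\psi|\le c\rho$, then every test of size at most $\alpha$ has power at most $2\alpha$ somewhere in $\Q_\psi$.
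\end{enumerate}
\end{theorem}

\begin{remark}
Both parts apply to Example 1 with $r=2$, and to Example 2 with $\psi_0\ne0$ and all $\mu_A<1/2$. So each of the exponents $3/2,2,5/2,\dots$ occurs.
\end{remark}

\begin{remark}
The exponent has an informal explanation. Given a subject's record, $\theta_i$ is uncertain by about $T^{-1/2}$. A relative change of size $\psi T^{r/2}$ in its posterior distribution can imitate an effect $\psi$, through the $r$th moments. Each new observation disturbs this change by a fraction $T^{-1/2}$. Selective dropout can repair a disturbance of size $1/T$ per occasion without altering the observed dropout rate. The imitation can therefore be kept up when $\psi T^{(r-1)/2}$ is below a multiple of $1/T$.
\end{remark}

\section{Discussion}

We have shown how much a test with subject-specific nuisance parameters must pay for leaving the follow-up mechanism unspecified. In the models considered, it pays nothing while the number of subjects is small compared with the square of the length of follow-up. With more subjects the cost is given by the information bounds $I_j$, and it may end in a loss of identification. For a binary exposure and outcome, a study with thousands of patients and stays of a few days lies in this last regime. Adding patients does not then improve the worst-case rate, and further progress needs longer records or assumptions about why patients leave.

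Several cases are not covered. When $n$ is exactly of order $T^j$ we have bounds on the power envelope, but not its value. The bounded derivatives in Assumption \ref{smooth} exclude normal and Poisson models. The doubly robust test allows only categorical time-varying confounders, and it needs an outcome that is recorded repeatedly. Our choices of $b$ and $k$ suffice for the limit theorems, and we have not studied their performance in small samples.

\appendix
\numberwithin{equation}{section}

\section{Analysis of the tests}\label{appA}

The letters $c$ and $C$, and the constants in $O(\cdot)$, do not depend on $n$, $T$, $K$, $b$, $k$ or the law of the data. Uniform statements are proved by considering an arbitrary sequence of laws. We will use the following fact twice. If $y_1,y_2,\dots$ lie in an interval of length $w$ and $k\le b<\nu$, then
\begin{equation}\label{tele}
\Big|\sum_{u=b+1}^\nu\Big(y_u-\frac1k\sum_{v=1}^ky_{u-v}\Big)\Big|\le kw .
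\end{equation}
Indeed, $\sum_{u=b+1}^\nu(y_u-y_{u-v})=\sum_{u=\nu-v+1}^{\nu}y_u-\sum_{u=b-v+1}^{b}y_u$ for each $v\le k$.

\begin{lemma}\label{selfnorm}
Let $M_1,\dots,M_n$ be independent, each a sum of $T$ martingale differences bounded by $C$. Suppose that $n\to\infty$ and $s^2=\sum_iE(M_i^2)\ge cN$. Suppose also that
\[
\sum_i(U_i-M_i)^2=o_P(N),\qquad \sum_i(U_i-M_i)=\mu_n+o_P(\sqrt N),
\]
where $\mu_n=O_P(\sqrt N)$ may be random. Then $\sum_iM_i/s\overset{d}{\to}N(0,1)$ and
\[
\frac{\sum_iU_i}{(\sum_iU_i^2)^{1/2}}=\frac{\sum_iM_i+\mu_n}{s}+o_P(1).
\]
\end{lemma}

\begin{proof}
Burkholder's inequality gives $E(M_i^4)\le CT^2$, so $\sum_iE(M_i^4)/s^4=O(1/n)$. Lyapunov's theorem gives the normal limit, and Chebyshev's inequality gives $\sum_iM_i^2/s^2\to1$ in probability. By the triangle inequality in $\mathbb R^n$, the same holds for $\sum_iU_i^2/s^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

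We have $\varepsilon\to0$ and $T/K=N/p\ge\varepsilon^{-2}$. Hence, for large $n$,
\begin{equation}\label{tune1}
k\le b,\qquad k\to\infty,\qquad pb/N\le\varepsilon+\varepsilon^2,\qquad pk/\sqrt{bN}\le2\sqrt\varepsilon .
\end{equation}

\subsubsection*{Step 1.}
Consider any law in $\A$ and any $k\le b$. Let $\iota_{it}$ indicate that $t\le\tau_i$ and that stratum $(i,L_{it})$ has at least $b$ earlier observations. Let $\tilde m_{it}$ be the moving average used on that occasion. Both are $\F_{i,t-1}$-measurable. Thus
\begin{equation}\label{decomp}
U_i^\A=M_i^\A+\sum_t\iota_{it}\psi_{it}+r_i,
\end{equation}
where
\[
M_i^\A=\sum_t\iota_{it}\{(A_{it}-\pi_{it})(Y_{it}-\tilde m_{it})-\psi_{it}\}
\]
is a sum of martingale differences. The remainder $r_i$ is the sum, over the strata of subject $i$ with $\nu>b$, of
\[
\{\pi_i(l)-\hat\pi\}\sum_{u=b+1}^\nu(Y_{[u]}-\tilde m_u).
\]
By (\ref{tele}), each such term is at most $(k/b)\,|\sum_{u\le b\wedge\nu}\{A_{[u]}-\pi_i(l)\}|$ in absolute value. This last sum is a martingale transform of $A_{it}-\pi_{it}$ by at most $b$ predictable indicators, so its second moment is at most $b/4$. Therefore
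\begin{equation}\label{rem}
E\sum_i|r_i|\le\frac{pk}{2\sqrt b}.
\end{equation}
By (\ref{tune1}), $\sum_i|r_i|=o_P(\sqrt N)$, and so $\sum_ir_i^2=o_P(N)$.

\subsubsection*{Step 2.}
Assumption \ref{basic}(ii) gives $|A_{it}-\pi_{it}|\ge\kappa$. So the conditional second moment of $(A_{it}-\pi_{it})(Y_{it}-\tilde m_{it})$ is at least $\kappa^3$. Under $H_0$ it follows that
\[
\sum_iE\{(M_i^\A)^2\}\ge\kappa^3E\sum_{i,t}\iota_{it}\ge\kappa^3(\kappa N-pb).
\]
Lemma \ref{selfnorm} with $\mu_n=0$ proves (a) for $Z^\A$.

For $Z^\B$, Step 1 applies with the roles exchanged, and only the variance bound needs another argument. Let $\tilde\pi_{it}$ be the moving average of the exposures. The conditional second moment of $(Y_{it}-m_{it})(A_{it}-\tilde\pi_{it})$ is at least $\kappa\{\tilde\pi_{it}(1-\tilde\pi_{it})\}^2$. Within a stratum, let $e_u$ be $A_{[u]}$ minus its conditional mean if $u\le\nu$, and zero otherwise. The $e_u$ are martingale transforms by disjoint predictable indicators, so they are orthogonal, and
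\begin{equation}\label{window}
\sum_{u>b}E\Big(\frac1k\sum_{v=1}^ke_{u-v}\Big)^2\le\frac1k\sum_uE(e_u^2)\le\frac{E(\nu)}{k}.
\end{equation}
All conditional means of the exposure lie in $[\kappa,1-\kappa]$. By (\ref{window}) and Markov's inequality, the expected number of occasions with $\iota_{it}=1$ and $\tilde\pi_{it}\notin[\kappa/2,1-\kappa/2]$ is at most $4N/(\kappa^2k)=o(N)$. So the total variance is again at least $cN$, and (a) follows.

\subsubsection*{Step 3.}
For (b), put
\[
M_i^\circ=U_i^\circ-\sum_{t\le\tau_i}\psi_{it},\qquad \mu_n=\sum_i\sum_{t\le\tau_i}\psi_{it}=O(\sqrt N).
\]
As in Step 2, $\sum_iE\{(M_i^\circ)^2\}\ge cN$ for large $n$. The martingale $M_i^\A-M_i^\circ$ has increments $(A_{it}-\pi_{it})(m_{it}-\tilde m_{it})$ when $\iota_{it}=1$. It has at most $Kb$ other non-zero increments, and they are bounded. Under $\B$, inequality (\ref{window}) for the outcomes gives $E\sum_t\iota_{it}(m_{it}-\tilde m_{it})^2\le T/k$. Hence
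\[
E\{(M_i^\A-M_i^\circ)^2\}\le C(Kb+T/k)=o(T).
\]
These differences are independent and centred. So their sum is $o_P(\sqrt N)$ and their sum of squares is $o_P(N)$. Moreover,
\[
\sum_i\Big(\sum_{t\le\tau_i}|\psi_{it}|\Big)^2=O(T)=o(N),\qquad
\mu_n-\sum_{i,t}\iota_{it}\psi_{it}=O(pb/\sqrt N)=o(\sqrt N).
\]
Lemma \ref{selfnorm} therefore applies to $U_i^\A$ and to $U_i^\circ$, with the same $M_i^\circ$ and $\mu_n$. By symmetry it applies to $U_i^\B$ as well. \qed

\subsection{Proof of Theorem \ref{thm2}(a)}

Take $k=1$ and $b=\lceil\kappa T/(4K)\rceil$, so that $pb\le\kappa N/2$ when $T/K\ge4/\kappa$. Put $w=\sqrt N+p/(2\sqrt b)$, and note that $w\le CN\rho$. By (\ref{decomp}) and (\ref{rem}),
\[
E\Big|\sum_iU_i^\A-\sum_{i,t}\iota_{it}\psi_{it}\Big|\le w
\]
under $\A$. The same holds for $U_i^\B$ under $\B$. Reject when both $\sum_iU_i^\A$ and $\sum_iU_i^\B$ exceed $w/\alpha$. By Markov's inequality the size over $\A\cup\B$ is at most $\alpha$.

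The count $\sum_{i,t}\iota_{it}$ has mean at least $\kappa N/2$ and variance at most $nT^2/4$. For large $n$ it is thus at least $\kappa N/4$ with probability at least $1-\alpha/3$. Suppose that both models hold and all $\psi_{it}\ge\psi>0$. Then, with probability at least $1-\alpha$, both sums are at least $\psi\kappa N/4-3w/\alpha$. This exceeds $w/\alpha$ when $\psi$ is a large enough multiple of $\rho$. \qed

\subsection{Auxiliary results on the corrected score}

We may suppose that $X_{it}$ is defined for all $t\le T$, by appending independent draws after $\tau_i$. In this subsection we consider one subject and drop the index $i$. Put
\[
F_\psi(\vartheta)=\int S_j(x;\vartheta)f(x;\psi,\theta)\,dx,\qquad M=\sum_{t\le\tau}\{S_j(X_t;\theta)-F_\psi(\theta)\},
\]
where $dx$ stands for the dominating measure.

\begin{lemma}\label{moments}
Let Assumption \ref{smooth} hold, let $k\le b\le T$, and let $|\psi|$ be at most a small constant. For every $\theta\in\Theta$ and every stopping time $\tau\le T$,
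\begin{align}
\big|E(U)-\psi I_j(\theta)E(\tau-b)_+\big|&\le C\big\{Tb^{-(j+2)/2}+kb^{-j/2}\big\}\nonumber\\
&\quad+C|\psi|\big(Tb^{-1/2}+T|\psi|+k\big),\label{mean}\\
E\{(U-M)^2\}&\le C\big(b+T/k+T^2b^{-3}+T^2\psi^2\big).\label{second}
\end{align}
\end{lemma}

\begin{proof}
Write $\Delta=\theta-\hat\theta$ and $\delta=b^{-1/2}+|\psi|$.

\emph{Step 1: the initial estimator.} Let $\ell_\vartheta=\log f_\vartheta$, and let $\mathbb P_b$ be the empirical measure of $X_1,\dots,X_b$. Let $P_{\psi,\theta}$ denote integration against $f(\cdot;\psi,\theta)$. Assumption \ref{smooth} and compactness give $P_{0,\theta}(\ell_\theta-\ell_\vartheta)\ge c|\theta-\vartheta|^2$. Since $\hat\theta$ maximizes $\mathbb P_b\ell_\vartheta$,
\[
c|\Delta|^2\le(\mathbb P_b-P_{0,\theta})(\ell_{\hat\theta}-\ell_\theta)\le|\Delta|\Big\{\sup_{\vartheta\in\Theta}|(\mathbb P_b-P_{\psi,\theta})\nabla\ell_\vartheta|+C|\psi|\Big\}.
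\]
For $q>d$, Sobolev's inequality states that $\sup_\Theta|g|^q\le C\int_\Theta(|g|^q+|\nabla g|^q)$. Apply it to $g(\vartheta)=(\mathbb P_b-P_{\psi,\theta})\nabla\ell_\vartheta$, and use Hoeffding's inequality at each $\vartheta$. This gives $E|\Delta|^q\le C_q\delta^q$ for every $q>0$.

\emph{Step 2: Euler's identity.} The function $S_j(\cdot;\vartheta)$ has mean zero under $f_\vartheta$ and is orthogonal to $\mathcal V_j(\vartheta)$. Expanding $f_\theta$ around $\vartheta$ therefore gives $F_0(\vartheta)=O(|\theta-\vartheta|^{j+1})$. So the smooth function $u\mapsto F_0(\theta-u)$ has the form $P(u)+O(|u|^{j+2})$, with gradient $\nabla P(u)+O(|u|^{j+1})$, where $P$ is a homogeneous polynomial of degree $j+1$. As $u^\top\nabla P(u)=(j+1)P(u)$,
\begin{equation}\label{euler}
\nabla F_0(\hat\theta)=O(|\Delta|^j),\qquad F_0(\hat\theta)+\frac{\nabla F_0(\hat\theta)^\top\Delta}{j+1}=O(|\Delta|^{j+2}).
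\end{equation}
Let $\bar\phi=P_{\psi,\theta}\,\phi(\cdot;\hat\theta)$. Since $P_{0,\theta}(S_jS_0)=I_j(\theta)$, Taylor expansions give
\begin{gather*}
F_\psi(\hat\theta)=F_0(\hat\theta)+\psi I_j(\theta)+O(|\psi||\Delta|+\psi^2),\\
\nabla F_\psi(\hat\theta)=\nabla F_0(\hat\theta)+O(|\psi|),\qquad \bar\phi=\Delta+O(|\Delta|^2+|\psi|).
\end{gather*}
Together with (\ref{euler}), these show that $\nabla F_\psi(\hat\theta)=O(|\Delta|^j+|\psi|)$ and
\[
\Gamma:=F_\psi(\hat\theta)+\frac{\nabla F_\psi(\hat\theta)^\top\bar\phi}{j+1}=\psi I_j(\theta)+O(|\Delta|^{j+2}+|\psi||\Delta|+\psi^2).
\]

\emph{Step 3: the mean.} Let $\Lambda$ be the sum of the conditional means of the terms of $U$ given the past. By (\ref{tele}),
\[
\Lambda=\sum_{t=b+1}^\tau\Big\{F_\psi(\hat\theta)+\frac{\nabla F_\psi(\hat\theta)^\top\tilde\Delta_t}{j+1}\Big\}
=(\tau-b)_+\Gamma+\frac{\nabla F_\psi(\hat\theta)^\top\{V+O(k)\}}{j+1},
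\]
where $V=\sum_{t=b+1}^\tau\{\phi(X_t;\hat\theta)-\bar\phi\}$. Optional stopping gives $E(V|\F_b)=0$ and $E(|V|^2\,|\,\F_b)\le CT$. Since $E(U)=E(\Lambda)$, Steps 1 and 2 prove (\ref{mean}).

\emph{Step 4: the second moment.} The same representation gives
\[
E(\Lambda^2)\le C\{T^2\psi^2+T^2\delta^6+\delta^2(T+k^2)\}.
\]
The quantity $U-\Lambda-M$ is a sum of martingale differences. The first $b$ of them are bounded, and the later ones are bounded by $C(|\Delta|+|\tilde\Delta_t|)$. Replacing $\hat\theta$ by $\theta$ in $\tilde\Delta_t$ changes it by $O(|\Delta|)$ and leaves an average of $k$ i.i.d.\ bounded vectors with mean $O(|\psi|)$. Hence $E|\tilde\Delta_t|^2\le C(1/k+\delta^2)$, and
\[
E\{(U-\Lambda-M)^2\}\le C(b+T/k+T\delta^2).
\]
Adding the two bounds and using $k\le b\le T$ proves (\ref{second}).
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

We have $\varepsilon\to0$ and $\varepsilon^2T\ge T^{1/(j+2)}\to\infty$. So $k\le b$, $k\to\infty$, $b=o(T)$ and $b^2/T\to\infty$. Also $T^2\psi^2=O(T/n)$. By (\ref{second}), $E\{(U_i-M_i)^2\}=o(T)$ uniformly in $i$. Independence then gives
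\[
\sum_i(U_i-M_i)^2=o_P(N),\qquad\sum_i(U_i-M_i)=\sum_iE(U_i)+o_P(\sqrt N).
\]
By (\ref{mean}),
\[
\frac{|\sum_iE(U_i)-\psi\sigma_n^2|}{\sqrt N}\le C\Big(\frac{n}{T^{j+1}}\Big)^{1/2}\varepsilon^{-(j+2)/2}+o(1)=C\varepsilon^{(j+2)/2}+o(1)\to0 .
\]
Finally, $\sum_iE(M_i^2)=\sigma_n^2\{1+O(|\psi|)\}$ and $cN\le\sigma_n^2\le CN$. Lemma \ref{selfnorm} with $\mu_n=\psi\sigma_n^2$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm5}(a)}

Take $j=r-1$, $k=1$ and $b=\lceil\kappa T/4\rceil$. Under $\Q_0$, Lemma \ref{moments} shows that $\sum_iU_i$ has mean at most $CnT^{-(r-1)/2}\le CN\rho$ and variance at most $CN$. So the test that rejects when $\sum_iU_i>C_1N\rho$ has size at most $\alpha$ for large $C_1$.

Now let $\psi>0$ be small and $T$ large. Then $\sum_iE(\tau_i-b)_+\ge\kappa N/2$. By Lemma \ref{moments}, $\sum_iU_i$ has mean at least $cN\psi-CN\rho$ and variance at most $C(N+N^2\psi^2/n)$. If $\psi/\rho$ is large, Chebyshev's inequality bounds the probability of not rejecting by $C/(N\psi^2)+C/n$. This is at most $\alpha$ when $\psi/\rho$ and $n$ are large enough. \qed

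\section{Lower bounds}\label{appB}

Different dropout mechanisms can give the same law to the observed data \citep{molenberghs}. We need a quantitative form of this fact, in which the model for the complete data is respected and the observed dropout rates are prescribed.

\subsection{Steering the posterior through follow-up}

Consider one subject, a value $\psi$ and a distribution $G$ on $\Theta$. For a history $H=(x_1,\dots,x_t)$, write $Hx$ for its extension by $x$, and put
\[
\nu_H(d\theta)\propto\prod_{u\le t}f(x_u;\psi,\theta)\,G(d\theta),\qquad q_H(x)=\int f(x;\psi,\theta)\,\nu_H(d\theta),
\]
where $\nu_H$ is a probability measure. Let $Q$ be the law of the record generated as follows. Draw $\theta$ from $G$, and then observations from $f(\cdot;\psi,\theta)$. The first observation is always made. After a non-empty history $H$, follow-up ends with probability $\lambda(H)$, where $\lambda(H)=1$ at length $T$. Since $\lambda$ does not involve $\theta$, the next observation after $H$ has density $q_H$ under $Q$.

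Call $H$ \emph{active} if $\lambda<1$ at all its non-empty initial segments, including $H$ itself. The empty history is active. Let $B$ be a bound on $|\partial\log f/\partial\psi|$.

\begin{lemma}\label{steer}
Let $\xi\ge0$. Suppose that jointly measurable functions $R_H(\theta)$, defined for active $H$, satisfy $\int R_H\,d\nu_H=0$ and $|R_H|\le1/2$. Suppose also that, whenever $Hx$ is active,
\begin{equation}\label{slow}
2|R_{Hx}-R_H|+B|\psi|\le\xi\le\lambda(Hx)/2 .
\end{equation}
Then there are a distribution for $\theta$ and a stopping rule depending on $\theta$ with the following property. When observations are drawn from the null density $f_\theta$, the record has a law $\tilde Q$ under which follow-up ends after $H$ with probability $\lambda(H)$, and otherwise the next observation has density
\[
\tilde q_H(x)=\int f_\theta(x)\{1+R_H(\theta)\}\,\nu_H(d\theta).
\]
For every $\theta$, the rule continues after a non-empty active $H$ with probability at least $e^{-2\xi}\{1-\lambda(H)\}$.
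\end{lemma}

\begin{proof}
Put $\mu_H=(1+R_H)\nu_H$, a probability measure. Let $\mu_H^x=f_\theta(x)\mu_H/\tilde q_H(x)$ be its update by a null observation $x$. If $Hx$ is active,
\[
\frac{d\mu_{Hx}}{d\mu^x_H}(\theta)=\frac{1+R_{Hx}(\theta)}{1+R_H(\theta)}\cdot\frac{f(x;\psi,\theta)}{f_\theta(x)}\cdot\frac{\tilde q_H(x)}{q_H(x)} .
\]
By (\ref{slow}), the product of the first two factors lies in $[e^{-\xi},e^{\xi}]$. The third does not depend on $\theta$, and the whole expression integrates to one under $\mu_H^x$. So the third factor lies in the same interval, and the derivative lies in $[e^{-2\xi},e^{2\xi}]$.

Draw $\theta$ from $\mu_\emptyset$. After an active history $Hx$, continue with probability
\[
\{1-\lambda(Hx)\}\frac{d\mu_{Hx}}{d\mu_H^x}(\theta),
\]
which is at most $e^{2\xi-\lambda(Hx)}\le1$. After any other history, stop. This defines a stopping time, once the independent randomizers are included in the filtration.

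Suppose that the law of $\theta$, given $H$ and continuation, is $\mu_H$. Then the next observation has density $\tilde q_H$, and given its value $x$ the law of $\theta$ is $\mu_H^x$. So follow-up continues with probability $1-\lambda(Hx)$, and if it does, the law of $\theta$ becomes $\mu_{Hx}$. The lemma follows by induction.
\end{proof}

\subsection{Proof of Theorem \ref{thm4}}

The construction integrates by parts against a prior, as in Bayesian information inequalities \citep{vantrees}, but does so anew after each observation. Take $\lambda(H)$ to be the hazard of $\tau_i$ at the length of $H$, so that $Q_h=Q^n$. Fix $\eta>0$.

\subsubsection*{Step 1: the perturbation.}
Let $\zeta$ be a smooth function with compact support in the interior of $\Theta$. Let $\chi$ be a smooth function on $\mathbb R^d$ with compact support, equal to one on the ball of radius $\varrho$ about the origin. Both take values in $[0,1]$. They are chosen in Step 2, depending only on $\eta$, $G$ and the model. Put
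\[
\ell_H(\theta)=\sum_{u\le t}\log f(x_u;\psi,\theta),\qquad\omega_H(\theta)=\zeta(\theta)\,\chi\{T^{-1/2}\nabla\ell_H(\theta)\}.
\]
Identify $\nu_H$ with its density, which is proportional to $ge^{\ell_H}$, where $g$ is the density of $G$. With $\gamma_\beta$ from (\ref{Sj}), define
\[
R_H=\frac{\psi}{\nu_H}\sum_{1\le|\beta|\le j}(-1)^{|\beta|}\partial^\beta(\gamma_\beta\,\omega_H\,\nu_H)
\]
on the support of $\zeta$, and $R_H=0$ elsewhere. Then $\int R_H\,d\nu_H=0$.

To bound $R_H$, let $y_\beta=T^{-|\beta|/2}\partial^\beta\ell_H$ for $1\le|\beta|\le j+1$. Let $e_l$ be the $l$th unit multi-index. The operator $T^{-1/2}\partial/\partial\theta_l$ sends $y_\beta$ to $y_{\beta+e_l}$, and $e^{\ell_H}$ to $y_{e_l}e^{\ell_H}$. By induction, $R_H/(\psi T^{j/2})$ is a sum of a fixed number of terms. Each is a product of four factors: a non-negative power of $T^{-1/2}$, a bounded function of $\theta$ alone, $\chi$ or one of its derivatives evaluated at $(y_{e_1},\dots,y_{e_d})$, and a monomial in the $y_\beta$.

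For $|\beta|\ge2$ we have $|y_\beta|\le C$ for every history. Since $\chi$ has compact support, each term is bounded and Lipschitz in $y$ on the convex set defined by these inequalities. Adding one observation to $H$ changes each $y_\beta$ by at most $CT^{-1/2}$. Hence, for all histories,
\[
|R_H|\le C_\eta\psi T^{j/2},\qquad|R_{Hx}-R_H|\le C_\eta\psi T^{(j-1)/2}.
\]
Now $\psi T^{(j+1)/2}\le h\{T^j/(2\kappa n)\}^{1/2}$. This tends to zero if $n/T^j\to\infty$. In the setting of (b), it is as small as we wish when $h$ is small. In either case Lemma \ref{steer} applies for large $n$, with $\xi=\kappa/(2T)$.

For every $\theta$, the resulting stopping rule has $E(\tau)\ge e^{-\kappa}\bar T\ge\kappa T$. So $\tilde Q^n$ is a mixture of laws in $\Q_0$, and $\limsup_nE_{\tilde Q^n}(\varphi_n)\le\alpha$.

\subsubsection*{Step 2: the predictive densities.}
Integration by parts and (\ref{Sj}) give
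\[
\tilde q_H(x)=\int\big[1+\psi\,\omega_H(\theta)\{S_0(x;\theta)-S_j(x;\theta)\}\big]f_\theta(x)\,\nu_H(d\theta).
\]
Also $f(x;\psi,\theta)=\{1+\psi S_0(x;\theta)+O(\psi^2)\}f_\theta(x)$. Let $d_t=1-\tilde q_H(X_t)/q_H(X_t)$, where $H=(X_1,\dots,X_{t-1})$. Under the alternative, Bayes' rule gives
\begin{equation}\label{dt}
d_t=\psi\,E\big\{S_j+(1-\omega_H)(S_0-S_j)\,\big|\,X_1,\dots,X_t\big\}+O(\psi^2),
\end{equation}
with the scores evaluated at $(X_t;\theta)$. Thus the $d_t$ are martingale differences bounded by $C\psi$. By Jensen's inequality,
\[
E(d_t^2)\le\psi^2\{\bar I_j+CE(1-\omega_H)+C\psi\},
\]
where $C$ does not depend on $\zeta$ or $\chi$. At the true $\theta$, the vector $\nabla\ell_H(\theta)$ is a sum of at most $T$ independent, centred and bounded terms. So
\[
E(1-\omega_H)\le\int(1-\zeta)\,dG+C/\varrho^2 .
\]
We choose $\zeta$ and $\varrho$ so that $E(d_t^2)\le\psi^2(\bar I_j+\eta)$ for all $t$ and all large $n$.

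\subsubsection*{Step 3: the likelihood ratio.}
The laws $Q$ and $\tilde Q$ have the same hazards. So $d\tilde Q/dQ=\Pi_T$, where $\Pi_t=\prod_{u\le t\wedge\tau}(1-d_u)$. Put
\[
W=\Pi_T-1=-\sum_{t\le\tau}\Pi_{t-1}d_t .
\]
All expectations in this step are under $Q$. Since $T\psi^2=O(1/n)$, we have $E(\Pi_t^4)\le(1+C\psi^2)^T\le C$ and $E\{(\Pi_t-1)^2\}=O(1/n)$. Burkholder's inequality gives $E(W^4)=O(T^2\psi^4)=O(n^{-2})$. Further, $E(W)=0$. Since $E|\Pi_t^2-1|=O(n^{-1/2})$ and $\tau$ is independent of the observations,
\[
nE(W^2)=n\sum_tP(\tau\ge t)E(d_t^2)+O(n^{-1/2})\le h^2(\bar I_j+\eta)+o(1).
\]
Take any subsequence along which $nE(W^2)$ has a limit $\sigma^2$. By Lyapunov's theorem and the law of large numbers,
\[
\log\frac{d\tilde Q^n}{dQ^n}=\sum_iW_i-\frac12\sum_iW_i^2+o_P(1)\overset{d}{\to}N(-\sigma^2/2,\sigma^2)
\]
under $Q^n$. By Le Cam's first and third lemmas, the limit under $\tilde Q^n$ is $N(\sigma^2/2,\sigma^2)$. The Neyman--Pearson lemma now bounds the limiting power by $\Phi(\sigma-z_\alpha)$. This includes the case $\sigma=0$, in which the two laws merge in total variation. This proves (b), and letting $\eta\to0$ proves (a) when $n/T^j\to\infty$.

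\subsubsection*{Step 4: the case $j=1$.}
Here the classical argument needs no condition on $n/T$. Draw $\theta$ from $G$ and reveal it to the test. Under the null, use the nuisance parameter $\theta'=\theta+\psi\zeta(\theta)\gamma(\theta)$, where $\gamma=(\gamma_{e_1},\dots,\gamma_{e_d})$, and the same independent follow-up time as under $Q$. For large $n$ we have $\theta'\in\Theta$. Then
\[
d_t=1-\frac{f_{\theta'}(X_t)}{f(X_t;\psi,\theta)}=\psi\{S_1+(1-\zeta)(S_0-S_1)\}+O(\psi^2).
\]
This replaces (\ref{dt}), and the rest of the proof is unchanged. \qed

\subsection{Proof of Theorem \ref{thm5}(b)}

Let $\mathcal E$ be the span in the statement, with any norm. It has finite dimension, and $(\psi,\theta)\mapsto f(\cdot;\psi,\theta)-f_{\theta_0}$ is a smooth map into $\mathcal E$ near $(0,\theta_0)$.

\subsubsection*{Step 1: a grid.}
Let $\delta=\delta_0T^{-1/2}$, for a small constant $\delta_0$. Consider the $M=(r+1)^d$ points $\theta_z=\theta_0+\delta z$, for $z\in\{0,\dots,r\}^d$. Choose a basis of $\mathcal E$ among the $\partial^\beta f_{\theta_0}$ with $1\le|\beta|\le r$. The corresponding forward difference quotients with step $\delta$ converge to these derivatives as $\delta\to0$. For small $\delta$ they therefore form a basis with uniformly bounded coordinate maps. Each quotient is a linear combination of the $f_{\theta_z}$, with coefficients that are $O(\delta^{-r})$ and sum to zero. Hence there are linear maps $D_z:\mathcal E\to\mathbb R$ such that
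\[
\sum_zD_z(v)=0,\qquad\sum_zD_z(v)f_{\theta_z}=v,\qquad|D_z(v)|\le C\delta^{-r}\|v\| .
\]

\subsubsection*{Step 2: two identical laws.}
Let $G$ be uniform on the grid. Put $\lambda(H)=1/T$ if $H$ has length less than $T$ and $\min_z\nu_H(\theta_z)\ge1/(2M)$. Otherwise put $\lambda(H)=1$. For active $H$, define
\[
v_H=\sum_z\nu_H(\theta_z)\{f(\cdot;\psi,\theta_z)-f_{\theta_z}\},\qquad R_H(\theta_z)=\frac{D_z(v_H)}{\nu_H(\theta_z)} .
\]
One observation changes each posterior probability by at most $C\delta$. So $\|v_H\|\le C|\psi|$ and $\|v_{Hx}-v_H\|\le C|\psi|\delta$. For active histories it follows that
\[
\int R_H\,d\nu_H=0,\qquad|R_H|\le C|\psi|\delta^{-r},\qquad|R_{Hx}-R_H|\le C|\psi|\delta^{1-r}.
\]
Let $|\psi|\le c_0T^{-(r+1)/2}$, where $c_0\le\delta_0$ is small enough given $\delta_0$. Then Lemma \ref{steer} applies with $\xi=1/(2T)$. It gives
\[
\tilde q_H=\sum_z\nu_H(\theta_z)f_{\theta_z}+v_H=q_H .
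\]
So $\tilde Q=Q$, and hence $\tilde Q^n=Q^n$ for every $n$.

\subsubsection*{Step 3: the length of follow-up.}
We must check Assumption \ref{basic}(i) at each grid point, under both hypotheses. Let $X_1,\dots,X_T$ be i.i.d.\ at any grid point, with effect $0$ or $\psi$. The posterior can put mass less than $1/(2M)$ on a point only if, for some $z,z'$ and $t\le T$,
\[
\sum_{u\le t}\log\frac{f(X_u;\psi,\theta_z)}{f(X_u;\psi,\theta_{z'})}>\log2 .
\]
The summands are $O(\delta)$, and their mean is $O(\delta^2+\delta|\psi|)=O(\delta^2)$. By Kolmogorov's maximal inequality, this event has probability at most $1/2$ if $\delta_0$ is small. Outside it, both stopping rules reach occasion $T$ with conditional probability at least $(1-1/T)^{T-1}e^{-1}\ge e^{-2}$. So $E(\tau)\ge T/15\ge\kappa T$ in every case. Thus $\tilde Q^n$ and $Q^n$ are mixtures over $\Q_0$ and $\Q_\psi$ respectively, which proves the first claim. In particular, the smallest power of a test over $\Q_\psi$ is at most its size.

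\subsubsection*{Step 4: the parametric term.}
If $|\psi|\le c\rho$ with $c\le c_0/2$, then either Step 2 applies or $|\psi|\le2cN^{-1/2}$. In the second case take $\theta_i=\theta_0$ and $\tau_i=T$ under both hypotheses. The Kullback--Leibler divergence between the two laws is at most $CN\psi^2\le4Cc^2$. By Pinsker's inequality, their total variation distance is at most $\alpha$ for small $c$. \qed

\subsection{Proof of Theorem \ref{thm2}(b)}

Apply the preceding construction to Example 1, with $r=2$, $\theta_0=(1/2,1/2)$ and horizon $T'=\lfloor T/K\rfloor$. Let each subject go through $K$ independent copies of it, one after another. Let $L_{it}$ be the index of the current copy, and let $\tau_i$ be the total length. Given the $p$ grid points that were drawn, both working models hold. The conditional variances are at least $3/16$, and $E(\tau_i)\ge KT'/15\ge T/30$. So Assumption \ref{basic} holds.

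The observed data have the same law under the null mixture and under the mixture with $\psi_{it}\equiv\psi$, whenever $\psi\le c_0(T')^{-3/2}$. Since $1/T'\ge p/N$, this covers $\psi\le c_0(p/N)^{3/2}$. The range $\psi\le2cN^{-1/2}$ is covered by Step 4 above, with $L_{it}\equiv1$. \qed

\end{document}
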